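# Robust Regression Has Short Witnesses up to (log n)^{2−δ} Bits per Design Point

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust regression estimates are usually computed by search heuristics, and the user cannot tell whether a much better fit has been missed. Bernholt asked for an estimator whose output can be checked in polynomial time. We construct one for arbitrary designs of $n$ points with $d\le(\log n)^{2-\delta}$ bits each. The check reads a witness supplied by the heuristic and a random string that is drawn once.

Suppose that the errors are i.i.d. Gaussian with unknown variance and that an adversary replaces a fixed fraction $\varepsilon<1/2$ of the points. With high probability some fit is accepted, and every accepted fit is correct at nearly $(1-2\varepsilon)n$ clean points, up to a constant multiple of the noise level. Under the randomized exponential time hypothesis, no polynomial-time algorithm finds such a fit when $d$ is about $(\log n)^{1+\delta}$. The main tool is a coarse multiresolution criterion for all halfspaces, which has short witnesses in the same range of $d$.

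**Keywords:** Robust regression, multiresolution criterion, verification, complexity theory, search heuristics

## 1 Introduction

Bernholt [4] proved that LMS, LQS, LTS and several other robust estimators [22] are NP-hard. He also exhibited data on which a standard heuristic usually returns a fit of scale 0.15, although a fit of scale 0.0025 exists. To exclude such a failure one needs a statement about all hyperplanes.

He therefore proposed to define estimators by an existential condition: the heuristic presents a bit string, and a polynomial-time black box confirms that the residuals look like noise. He asked whether the multiresolution criterion of Davies and Kovac [7] can serve this purpose in higher dimensions.

Let $d$ be the number of bits of one design point, and fix $\delta>0$. For $d\le(\log n)^{2-\delta}$ we carry out this proposal, with no further assumption on the design. Our black boxes use one fixed random string. The resolution $\gamma$ may be a small constant or $1/\mathrm{poly}(d)$.

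- **Multiresolution criterion** (Theorem 5.1). If residuals in $[-1,1]$ have absolute sum at most $n^{3/4}$ on every halfspace, a short witness proves that all these sums are at most $\gamma n$.
- **Arbitrary data** (Theorem 5.6). Every data set with responses in $[0,1]$ splits into a signal described by $n^{1/2+o(1)}$ bits and residuals that have such a witness.
- **LMS and LQS** (Theorem 5.7). For a linear model with i.i.d. errors of any distribution, with high probability a witness proves that the true slopes are optimal for all quantiles at once, up to $\gamma n$ ranks.
- **A verifiable robust estimator** (Theorem 4.5). For i.i.d. errors of bounded shape and unknown scale, and up to $(1/2-3\gamma)n$ arbitrary outliers, with high probability accepted fits exist and are all accurate on many clean points. The tolerated fraction of outliers is essentially the largest that the design allows.

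Two conditional results show that verification is easier than computation in this range. Let $d$ be about $(\log n)^c$ with $1<c<2$.

- Under the randomized exponential time hypothesis, a fit with the guarantee of Theorem 4.5 cannot be found in polynomial time (Theorem 6.1).
- At resolution $1/(10\sqrt d)$, the criterion cannot be decided in polynomial time without a witness, unless noisy parities can be recognized in time $2^{O(d^{1/c})}$ (Theorem 6.2).

The results have three limits. They do not reach polynomially large dimension, and Section 6.2 describes an obstacle beyond $(\log n)^2$. The certified bound $\gamma n$ is much weaker than the bound of about $\sqrt n$ that noise satisfies. Finally, the polynomials are too large for practical use.

Section 2 discusses witnesses and earlier work, and Section 3 explains the idea. The estimator is defined in Section 4. Sections 5 and 6 contain the proofs. We use the following notation:

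- A design point has $p$ coordinates in $\{0,\dots,2^b-1\}$. We identify it with its binary expansion in $\{0,1\}^d$, where $d=pb\ge2$. Design points may be repeated.
- $f_\beta(x)=\beta_0+\sum_{j\le p}\beta_jx_j$ and $r_i(\beta)=y_i-f_\beta(x_i)$. The function $f_\beta$ is also affine in the $d$ bits.
- A *halfspace* is a set $\{x\in\{0,1\}^d:u(x)\ge0\}$ with $u$ affine. The whole cube is a halfspace, and strict inequalities define the same family.
- $\log$ has base 2, and $[n]=\{1,\dots,n\}$.
- Numbers are rational, and "polynomial" refers to $n$ and their lengths. For real responses the same statements hold with arithmetic at unit cost.

In Sections 4 and 5 we fix a constant $C$, take $n$ sufficiently large, and assume

$$d\cdot\log d\cdot\log(d/\gamma)\le C(\log n)^2,\qquad 0<\gamma\le 1/2. \tag{1}$$

For $\gamma=1/\mathrm{poly}(d)$, a sample of size $2^{O(\sqrt d\log d)}$ is thus enough.

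## 2 Some notes on witnesses

A black box receives the data, a proposed solution and a bit string $J$, the *witness*. The solution is *accepted* if the black box answers YES for some $J$. Finding $J$ is left to the heuristic, which need not be trusted.

Our black boxes also read a random string $\omega$. With probability at least $1-2^{-n}$, this string works for all inputs of the given size simultaneously. It may therefore be published and reused, and the adversary may know it. In the terms of complexity theory, we obtain membership in AM and in NP/poly. We do not obtain membership in NP.

Witnesses for universal statements are known for random formulas [9] and for lattice problems with a gap [1, 11]. Adding up several samples is a standard device for noisy parities [5, 18]. It is the source of the exponent $\sqrt d$ in the work of Yu and Zhang [26]. Brakerski, Lyubashevsky, Vaikuntanathan and Wichs [6] combine it with statistical zero knowledge to bound the complexity of decoding balanced binary codes.

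These two papers are the closest relatives of our argument. They compare sums with the uniform distribution, which requires a random or balanced design. We add over the integers and compare positively signed sums with negatively signed ones, so no such assumption is needed.

It is known that the closeness of two samplable distributions has Arthur–Merlin proofs [2, 10, 23]. We give a direct test, which combines hashing [12] with the idea of priority sampling [8].

Without witnesses, Kothari, Lin and Manohar [16] refute $2^{O(d/\log d)}$ linear equations modulo 2 with arbitrary left sides and random right sides. This corresponds to $d=O(\log n\log\log n)$. Agnostic learning algorithms also yield tests without witnesses [17]. Subexponential learners for halfspaces on the cube appear in [24], which also uses the functions $e^{\mathrm i\theta\cdot x}$. Theorem 6.2 limits all such tests at resolution $1/(10\sqrt d)$. It says nothing about constant resolution.

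## 3 An example with replicated measurements

If the noise level were known, a fit could be checked by counting its small residuals. The difficulty is to prove that the noise level is not much smaller than the heuristic claims.

Suppose first that each design point is measured twice. The difference of the two residuals does not depend on $\beta$. If most differences are large, no hyperplane fits nearly all points closely. This is the classical idea behind lack-of-fit tests.

For $d\gg\log n$, a design need not contain any replicates. But consider sums of $w$ design points. There are $n^w$ tuples and at most $(w+1)^d$ possible sums. Hence almost every tuple has many partners with the same sum once $w$ is a large multiple of $d\log d/\log n$. A linear function cannot distinguish such partners, so they act as replicates.

A correlation $\rho$ in the data shrinks to $\rho^w$ in the tuples. Condition (1) keeps this above $1/\mathrm{poly}(n)$.

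The heuristic could cheat by presenting only those replicates that support its claim. We prevent this by prescribing at random which replicates are admissible. The heuristic can then meet a quota only if almost all tuples have partners of the opposite sign.

## 4 The design of a verifiable estimator

For $r\in[-1,1]^n$, put

$$M(r)=\max_{H\text{ halfspace}}\Big|\sum_{i:\,x_i\in H}r_i\Big|.$$

The multiresolution criterion bounds the sum over a set of $m$ points by a threshold times $\sqrt m$. If $r$ passes it on all halfspaces, with any threshold up to $n^{1/4}$, then $M(r)\le n^{3/4}$.

**Definition 4.1 ($\gamma$-black box)** *A $\gamma$-black box receives a design, a vector $r\in[-1,1]^n$ and a witness. If $M(r)\le n^{3/4}$, it answers YES for some witness of polynomial length. If $M(r)>\gamma n$, it answers NO for every witness.*

Section 5 constructs such a black box. We apply it to the ranks of the residuals.

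**Definition 4.2 (Rank test)** *Let $k=\lceil4/\gamma\rceil$. A hyperplane $\beta$ passes the rank test if there are classes $\kappa_1,\dots,\kappa_n\in[k]$ such that*

- *$\kappa_i<\kappa_j$ implies $r_i(\beta)\le r_j(\beta)$, and*
- *for each $c\in[k]$, a $(\gamma^2/30)$-black box accepts the vector $(\mathbf 1[\kappa_i=c]-1/k)_{i\le n}$.*

**Definition 4.3 (Verifiable estimator)** *Fix $\varepsilon$, $\gamma$ and $A\ge1$. A hyperplane $\beta$ is accepted if there are a number $s\ge0$ and a repaired data set with the following properties. The repaired design points lie in $\{0,1\}^d$, and at most $\varepsilon n$ points differ from the given ones. On the repaired data,*

- *(a) at most $2\gamma n$ residuals of $\beta$ exceed $s$ in absolute value,*
- *(b) each open interval of length $2s/A$ contains at most $2\gamma n$ residuals, and*
- *(c) $\beta$ passes the rank test.*

The witness consists of $s$, the repaired points, the classes and the witnesses for the black box. The set of accepted hyperplanes is regression and scale equivariant.

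**Definition 4.4 (Scale and shape)** *An error distribution has scale $\sigma\ge0$ and shape $A$ if it gives probability at most $\gamma$ to the set $\{|e|>\sigma\}$ and to each open interval of length $2\sigma/A$.*

Every continuous distribution has some shape, which does not change under rescaling. For a centered Gaussian distribution, one can take $A=O(\gamma^{-1}\sqrt{\log(1/\gamma)})$, with $\sigma$ equal to $\sqrt{2\ln(2/\gamma)}$ standard deviations. The estimator knows $A$ but not $\sigma$.

**Theorem 4.5** *Assume (1), $\gamma\ge n^{-1/20}$ and $\varepsilon\le1/2-3\gamma$. Witnesses for Definition 4.3 can be checked in polynomial time. For all but a $2^{-n}$ fraction of the strings $\omega$, the following holds for every design and every $\beta^*$.*

*Let $y_i=f_{\beta^*}(x_i)+e_i$, with i.i.d. errors of scale $\sigma$ and shape $A$. With probability at least $1-2e^{-\sqrt n}$, every data set obtained by replacing at most $\varepsilon n$ points by arbitrary points has these properties:*

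1. *$\beta^*$ is accepted, with a witness of polynomial length.*
2. *Every accepted $\beta$ satisfies $|f_\beta(x_i)-f_{\beta^*}(x_i)|\le(A+1)\sigma$ at no fewer than $(1-2\varepsilon-4\gamma)n$ points that were not replaced.*
3. *Suppose that no hyperplane of $\mathbb R^p$ contains more than $\mu n$ clean design points, and that $\varepsilon\le(1-\mu)/2-3\gamma$. Then all accepted $\beta$ lie in a bounded set that does not depend on the outliers.*

If some hyperplane contains $\mu n$ design points, every regression equivariant estimator has breakdown point at most $(1-\mu)/2+1/n$ [19]. Part 3 is therefore optimal up to $3\gamma+1/n$. The theorem is proved in Section 5.3.

## 5 Verification of robust estimators

**Theorem 5.1** *Assume (1) and $\gamma\ge n^{-1/8}$. There is a polynomial-time algorithm, reading a string $\omega$ of polynomial length, that is a $\gamma$-black box for all but a $2^{-n}$ fraction of the strings $\omega$.*

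**Proof.** Round each $r_i$ to the nearest number $(2k_i-n)/n$ with $k_i\in\{0,\dots,n\}$. This changes $M(r)$ by at most 1. From now on $r$ is the rounded vector. It suffices to accept if $M(r)\le2n^{3/4}$ and to reject if $M(r)\ge\gamma n/2$.

We use the following parameters:

$$
\begin{aligned}
w&=\lceil16\,d\log d/\log n\rceil, & N&=n^{2w}, & K&=4(1+L)/\eta^3,\\
\eta&=\lceil40d^2/\gamma\rceil^{-w}, & L&=\lceil\log(N/\eta^2)\rceil, & R&=2n^2/\eta^4.
\end{aligned}
$$

By (1) we have $d\le C(\log n)^2$ and $\log(1/\eta)=O(\log n)$. Hence $w$, $L$, $K$ and $R$ are polynomial in $n$. For large $n$,

$$(w+1)^d\le n^{w/8},\qquad \big(14d\,n^{-3/16}\big)^w\le\eta,\qquad 4K(w+1)^d\le\eta N. \tag{2}$$

The first inequality holds because $w+1\le d^2$, and the second because $\gamma\ge n^{-1/8}$. Together they give $L\le3w\log n$ and $4K(w+1)^d/\eta\le16(1+L)n^{7w/8}\le N$, which is the third.

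The black box works with the following objects.

- **Tuples.** A pair $(i,j)\in[n]^2$ has sign $+1$ if $j\le k_i$ and sign $-1$ otherwise. Its average sign over $j$ is $r_i$. A *tuple* is a sequence of $w$ pairs $(i_l,j_l)$, so there are $N$ tuples. Its *sign* is the product of the signs of its pairs. Its *sum* is $x_{i_1}+\dots+x_{i_w}\in\{0,\dots,w\}^d$.

- **Rounds.** Encode tuples and sums injectively as vectors in $\mathbb F_2^L$. For each of $R$ rounds, $\omega$ specifies two independent random affine maps of $\mathbb F_2^L$. We read their values as numbers in $\{1,\dots,2^L\}/2^L$. This gives a function $h$ on tuples and a function $g$ on sums, each with pairwise independent uniform values. For $z\in[0,1]$, such a value is at most $z$ with probability between $z-2^{-L}$ and $z$.

- **Winning.** A round is *won at the sum $s$* if there are $2K$ distinct tuples $t$ with sum $s$, half of each sign, that all satisfy
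$$h(t)\,g(s)\le\eta K/N. \tag{3}$$

The black box answers YES if the witness lists such tuples for at least $\frac\eta2(1-7\eta)R$ different rounds. This can be checked in polynomial time.

For the analysis, let $N_+(s)$ and $N_-(s)$ count the tuples with sum $s$ and the indicated sign. Define

$$\Delta=\frac1N\sum_s|N_+(s)-N_-(s)|,\qquad \varphi(\theta)=\frac1n\sum_ir_ie^{\mathrm i\theta\cdot x_i},\qquad \Phi=\max_{\theta\in\mathbb R^d}|\varphi(\theta)|.$$

We compare $M(r)$ with $\Phi$, then $\Phi$ with $\Delta$, and finally $\Delta$ with the probability that a round can be won.

**Claim 5.2** *We have $n\Phi/(7d)\le M(r)\le2d^2n\Phi$. Moreover, each halfspace can be described by $O(d^2\log d)$ bits.*

**Proof.** By periodicity we may assume $\theta\in[0,2\pi]^d$. Then

$$e^{\mathrm i\theta\cdot x}=1+\int_0^{2\pi d}\mathrm i\,e^{\mathrm iz}\,\mathbf 1[\theta\cdot x\ge z]\,dz.$$

Multiplying by $r_i$ and summing over the design gives $n\Phi\le(1+2\pi d)M(r)\le7d\,M(r)$.

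For the other direction we recall the standard bound on integer weights [21]. Given a halfspace $H$, consider the affine functions $u$ with $u\ge0$ on $H$ and $u\le-1$ on the rest of the cube. They form a nonempty polyhedron that contains no line, so it has a vertex. By Cramer's rule and Hadamard's inequality, a positive multiple $u$ of this vertex has integer coefficients of absolute value at most $(d+1)^{(d+1)/2}$. This gives the description of $H$. It also gives $|u|\le W:=(d+1)^{d+1}$ on the cube.

For integers $|z|\le W$, Fourier expansion modulo $2W+1$ yields

$$\mathbf 1[z\ge0]=\sum_{|j|\le W}c_je^{2\pi\mathrm ijz/(2W+1)}.$$

Here $|c_0|\le1$. For $j\ne0$, summing a geometric series gives $|c_j|\le1/(2|j|)$. Thus $\sum_j|c_j|\le2+\ln W\le2d^2$. Substituting $z=u(x_i)$ shows that $|\sum_{x_i\in H}r_i|\le2d^2n\Phi$. □

**Claim 5.3** *We have $\Phi^w\le\Delta\le(w+1)^{d/2}\Phi^w$.*

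**Proof.** Put $D(s)=(N_+(s)-N_-(s))/N$. The pairs of a uniformly random tuple are independent, so

$$\sum_sD(s)e^{\mathrm i\theta\cdot s}=\varphi(\theta)^w.$$

The triangle inequality gives the lower bound. Parseval's identity gives $\sum_sD(s)^2\le\Phi^{2w}$. As there are at most $(w+1)^d$ sums, the Cauchy–Schwarz inequality gives the upper bound. □

Let $P$ be the probability that a given round can be won. Put $m(s)=\min(N_+(s),N_-(s))$ and $a(s)=\eta\,m(s)/N$. Then

$$\sum_sa(s)=\frac\eta2(1-\Delta). \tag{4}$$

**Claim 5.4** *We have $P\le\frac\eta2(1-\Delta+2\eta)$.*

**Proof.** No round is won at a sum with $m(s)=0$. Fix $s$ with $a=a(s)>0$, and condition on $g(s)=z$. Let $Z$ count the tuples with sum $s$ and the minority sign that satisfy (3). By pairwise independence,

$$\operatorname{Var}Z\le\mathbb EZ\le Ka/z.$$

If $z\ge(1+\eta)a$, then $K-\mathbb EZ\ge\eta K/2$, and Chebyshev's inequality gives

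$$\Pr[Z\ge K]\le\frac{4a}{zK\eta^2}.$$

The expectation of $1/g(s)$ is $\sum_{j\le2^L}1/j\le1+L$. Hence the round is won at $s$ with probability at most

$$(1+\eta)a+\frac{4a(1+L)}{K\eta^2}=(1+2\eta)a.$$

Now sum over $s$ and use (4). □

**Claim 5.5** *We have $P\ge\frac\eta2(1-\Delta-5\eta)$.*

**Proof.** Consider a sum $s$ with $m=m(s)\ge2K$. Let $E_s$ be the event that both of the following hold:

- $g(s)\le(1-\eta)a(s)$;
- for each sign, at least $K$ tuples with sum $s$ and that sign have $h(t)\le(1+\eta)K/m$.

These tuples satisfy (3), so $E_s$ implies that the round is won.

Since $2^{-L}\le\eta^2/N\le\eta\,a(s)$, the first condition has probability at least $(1-2\eta)a(s)$.

For the second condition, fix $m$ tuples with sum $s$ and a given sign. The number of them that meet the bound on $h$ has expectation at least $(1+\eta)K-1\ge(1+\eta/2)K$ and variance at most $2K$. It is therefore less than $K$ with probability at most $8/(\eta^2K)\le\eta/2$. As $g$ and $h$ are independent, $\Pr[E_s]\ge(1-3\eta)a(s)$.

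By (2), the sums with $m(s)<2K$ contribute at most $2\eta K(w+1)^d/N\le\eta^2/2$ to (4). For $s\ne s'$, pairwise independence of $g$ gives $\Pr[E_s\cap E_{s'}]\le a(s)a(s')$. The total over unordered pairs is at most $\eta^2/8$. Bonferroni's inequality now yields

$$P\ge(1-3\eta)\frac\eta2(1-\Delta-\eta)-\frac{\eta^2}8\ge\frac\eta2(1-\Delta-5\eta).\qquad\square$$

We now combine the claims.

If $M(r)\le2n^{3/4}$, then $\Phi\le14d\,n^{-1/4}$. By Claim 5.3 and (2), $\Delta\le(14d\,n^{-3/16})^w\le\eta$. Hence $P\ge\frac\eta2(1-6\eta)$.

If $M(r)\ge\gamma n/2$, then $\Phi\ge\gamma/(4d^2)$, and so $\Delta\ge10\eta$. Hence $P\le\frac\eta2(1-8\eta)$.

In each case $P$ lies on the correct side of the required fraction $\frac\eta2(1-7\eta)$, at distance at least $\eta^2/2$. The rounds are independent. By Hoeffding's inequality, the fraction of rounds that can be won lies on the wrong side with probability at most $\exp(-R\eta^4/2)=e^{-n^2}$.

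There are at most $(2^d(n+1))^n$ rounded inputs. The probability that $\omega$ fails on any of them is therefore below $2^{-n}$. This completes the proof of Theorem 5.1. □

In the rest of this section, $\omega$ is a string for which Theorem 5.1 holds.

### 5.1 Signal and noise for arbitrary data

The first application needs no statistical model. Let $y_i\in[0,1]$, and let $\lambda$ be a power of two in $[n^{-1/4}/2,\,n^{-1/4}]$.

A *signal* is a function $f$ obtained from the zero function by at most $2\sqrt n$ steps. Each step adds $\pm\lambda$ on a halfspace or on the current set $\{f\ge1/2\}$, and then truncates to $[0,1]$. By Claim 5.2, a signal is described by $O(\sqrt n\,d^2\log d)$ bits.

We accept a signal if the $\gamma$-black box accepts its residuals $r_i=y_i-f(x_i)$, and their sum over $\{f\ge1/2\}$ is at most $\gamma n$ in absolute value.

**Theorem 5.6** *Assume (1) and $\gamma\ge n^{-1/8}$. Every data set with $y_i\in[0,1]$ has an accepted signal, and every accepted signal has $M(r)\le\gamma n$. If all $y_i$ are 0 or 1, then for every accepted signal the set $\{f\ge1/2\}$ misclassifies at most $4\gamma n$ more points than the best halfspace.*

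**Proof.** We use the usual greedy argument [25]. While some permitted set has absolute residual sum above $n^{3/4}$, take a step on it in the direction of that sum. This lowers $\sum_ir_i^2$ by at least $2\lambda n^{3/4}-\lambda^2n\ge\sqrt n/2$, and truncation does not raise it. Initially $\sum_ir_i^2\le n$. So the process stops within $2\sqrt n$ steps, at an accepted signal. The bound on $M(r)$ is part of Definition 4.1.

For binary responses, a set $G$ misclassifies

$$\sum_iy_i+\sum_{x_i\in G}(1-2f(x_i))-2\sum_{x_i\in G}r_i$$

points. The set $\{f\ge1/2\}$ minimizes the middle term. For this set and for every halfspace, the last term is at most $2\gamma n$ in absolute value. □

### 5.2 LMS and LQS

For $\ell\ge0$, let

$$\operatorname{conc}_\beta(\ell)=\max_{a\in\mathbb R}\#\{i:|r_i(\beta)-a|\le\ell\}.$$

This is the largest number of points that a vertical shift of $\beta$ fits within $\ell$.

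**Theorem 5.7** *Assume (1) and $\gamma\ge n^{-1/20}$. Witnesses for the rank test can be checked in polynomial time, and the following statements hold.*

1. *If $\beta$ passes the rank test, then for every hyperplane $\beta'$ and every $\ell\ge0$,*
$$\#\{i:|r_i(\beta')|\le\ell\}\le\operatorname{conc}_\beta(\ell)+\gamma n.$$
2. *If the residuals of $\beta$ are i.i.d., then $\beta$ passes with probability at least $1-e^{-\sqrt n}$.*

By part 1, the LQS objective of any hyperplane at rank $\lceil h+\gamma n\rceil$ is at least that of a shift of $\beta$ at rank $h$. This is a statement about all hyperplanes, with no bound on their coefficients.

**Proof.** Put $\gamma'=\gamma^2/30$. Then $\gamma'\ge n^{-1/8}$, and (1) holds for $\gamma'$ with a larger constant. So Theorem 5.1 supplies the black box.

For part 1, note first that each class has at least $n/k-\gamma'n>0$ members, because the cube is a halfspace. Let $[a_c,b_c]$ be the smallest interval containing the residuals of class $c$. Put $u=f_{\beta'}-f_\beta$ and

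$$S_c=\{x:a_c-\ell\le u(x)\le b_c+\ell\}.$$

If $\kappa_i=c$ and $|r_i(\beta')|\le\ell$, then $x_i\in S_c$. The set $S_c$ is a difference of two nested halfspaces, so

$$\#\{i:\kappa_i=c,\ x_i\in S_c\}\le\frac1k\#\{i:x_i\in S_c\}+2\gamma'n.$$

Let $m_i$ be the number of classes $c$ with $x_i\in S_c$. Summing over $c$ gives

$$\#\{i:|r_i(\beta')|\le\ell\}\le\frac1k\sum_im_i+2k\gamma'n. \tag{5}$$

The classes counted by $m_i$ are those whose intervals meet $[u(x_i)-\ell,\,u(x_i)+\ell]$. Since the classes are ordered, all but the lowest and the highest of them lie inside this interval. Thus $(m_i-2)(n/k-\gamma'n)\le\operatorname{conc}_\beta(\ell)$, and

$$\frac{m_i}k\le\frac{\operatorname{conc}_\beta(\ell)}n+\frac2k+k\gamma'.$$

The right side of (5) is therefore at most $\operatorname{conc}_\beta(\ell)+(2/k+3k\gamma')n$. As $4/\gamma\le k\le5/\gamma$, part 1 follows.

For part 2, write the residuals as $F^{-1}(U_i)$, where $F^{-1}$ is their quantile function and the $U_i$ are independent and uniform on $(0,1)$. The classes $\kappa_i=\lceil kU_i\rceil$ are correctly ordered, independent and uniform.

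For a fixed class $c$ and a fixed halfspace, Hoeffding's inequality shows that the sum of $\mathbf 1[\kappa_i=c]-1/k$ exceeds $n^{3/4}$ in absolute value with probability at most $2e^{-2\sqrt n}$. There are $k$ classes and $2^{O(d^2\log d)}$ halfspaces. A union bound finishes the proof. □

### 5.3 The verifiable estimator

**Proof of Theorem 4.5.** Conditions (a) and (b) are checked by sorting, and condition (c) by Theorem 5.7.

By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of the errors is within $\gamma/2$ of the true one, except with probability $2e^{-\gamma^2n/2}\le e^{-\sqrt n}$. In that case $\beta^*$ satisfies (a) and (b) on the clean data, with $s=\sigma$. By Theorem 5.7 it also satisfies (c), except with probability $e^{-\sqrt n}$. Assume that all three conditions hold.

Whatever points the adversary replaces, the clean data can serve as the repaired data. This proves part 1.

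Now let $\beta$ be accepted, with some repaired data and some $s$. Let $G$ be the set of indices with $|e_i|\le\sigma$ that were neither replaced nor repaired. Then

$$|G|\ge(1-2\varepsilon-2\gamma)n\ge4\gamma n.$$

Suppose that $\sigma<s/A$. Then (b) gives $\operatorname{conc}_\beta(\sigma)\le2\gamma n$ on the repaired data. Theorem 5.7 with $\beta'=\beta^*$ gives $|G|\le3\gamma n$, a contradiction. Hence $s\le A\sigma$.

By (a), all but $2\gamma n$ indices of $G$ have $|r_i(\beta)|\le s$. At these indices,

$$|f_\beta(x_i)-f_{\beta^*}(x_i)|\le s+\sigma\le(A+1)\sigma.$$

This proves part 2.

Under the assumptions of part 3, there are more than $\mu n$ such indices. Their design points therefore span $\mathbb R^p$ affinely, and the inequalities confine $\beta$ to a bounded set. There are only finitely many sets of indices, so part 3 follows. □

## 6 Hardness in the same range

### 6.1 Finding the fit

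The randomized exponential time hypothesis says that there is a constant $\zeta>0$ such that no randomized algorithm decides 3-SAT with $m$ variables in time $O(2^{\zeta m})$. By the sparsification lemma [14], it also excludes time $2^{o(m)}$ for formulas with $m$ clauses.

A *label cover instance* consists of a bipartite graph, a label set for each side, and for each edge $(u,v)$ a map $\pi$ from the labels of $u$ to those of $v$. A labeling satisfies the edge if $\pi$ maps the label of $u$ to the label of $v$.

We use the following theorem of Moshkovitz and Raz [20]. For every constant $\xi>0$, a formula with $m$ clauses can be transformed in polynomial time into a label cover instance of size $m^{1+o(1)}$ with label sets of constant size. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a fraction $\xi$ of them.

Our reduction adapts the standard ones for linear equations [3, 13] to the model of Theorem 4.5.

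**Theorem 6.1** *Assume the randomized exponential time hypothesis. Fix $\varepsilon,\rho\in(0,1)$, $B>0$ and $c>1$. Fix also a known error distribution with finitely many rational values and dyadic probabilities.*

*There is a constant $b$ such that, for $n=2^{\lceil d^{1/c}\rceil}$, no randomized polynomial-time algorithm solves the following task with probability $2/3$. The input is data $y_i=f_{\beta^*}(x_i)+e_i$ on an arbitrary design, with i.i.d. errors, in which at most $\varepsilon n$ responses have been replaced. The task is to find $\beta$ with $|f_\beta(x_i)-f_{\beta^*}(x_i)|\le B$ at $\rho n$ points that were not replaced.*

**Proof.** By decreasing $\varepsilon$, we may assume that it is dyadic. Let $\ell$ be $B$ plus the largest absolute error value. Choose an integer $T$ with $(1-\varepsilon/4)^T\le\rho/8$, and apply the theorem of Moshkovitz and Raz with $\xi=\rho/(8T^2)$.

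Let $q$ bound the sizes of the label sets, and put $\tau=1/(4q^2)$. Let $Q$ be a power of two with $(2\ell/\tau+1)/Q\le\rho/8$.

There is one coefficient $\beta_{u,a}$ for each vertex $u$ and each of its labels $a$. We generate $n$ data points independently, each as follows.

- Choose a random edge $(u,v)$, with its map $\pi$.
- Take the *edge equations*: $\sum_a\beta_{u,a}=1$, and $\beta_{v,a'}-\sum_{\pi(a)=a'}\beta_{u,a}=0$ for each label $a'$ of $v$.
- For each coefficient belonging to $u$ or $v$, independently with probability $\varepsilon/4$, take also the equation saying that this coefficient is zero.
- Add up these equations with independent uniform multipliers from $\{0,\dots,Q-1\}$. The left side gives $x$. The right side plus a fresh error gives $y$.

Finally, add $Q$ to all coordinates of $x$, which only affects the intercept. The coordinates then have $b=2+\log Q$ bits, and $d=m^{1+o(1)}$.

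Suppose first that the formula is satisfiable. Let $\beta^*$ be the indicator vector of a labeling that satisfies all edges, with the intercept that undoes the shift. It violates a chosen equation with probability at most $\varepsilon/2$. With probability $1-o(1)$, the data therefore follow the model with at most $\varepsilon n$ replaced responses. A solution of the task then has at least $\rho n$ residuals in $[-\ell,\ell]$.

Suppose now that the formula is unsatisfiable, and fix any $\beta$. Call a label *heavy* if its coefficient has absolute value at least $\tau$. Call an edge *good* if its edge equations hold with error less than $\tau$ and each endpoint has at most $T$ heavy labels.

On a good edge, $\sum_a\beta_{u,a}\ge1/2$. Hence some label $a'$ has $\sum_{\pi(a)=a'}\beta_{u,a}\ge1/(2q)$. Then $a'$ is heavy, and so is some $a$ with $\pi(a)=a'$. If each vertex chooses a random heavy label, where it has one, a good edge is satisfied with probability at least $1/T^2$. So the fraction of good edges is at most $\xi T^2=\rho/8$.

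On any other edge, with probability at least $1-\rho/8$ some chosen equation has error at least $\tau$. Condition on everything except its multiplier. At most $2\ell/\tau+1$ of the $Q$ multipliers put the residual into $[-\ell,\ell]$. Altogether,

$$\Pr\big[|y-f_\beta(x)|\le\ell\big]\le3\rho/8.$$

These events form a class of VC dimension $O(d)$, and $n/d\to\infty$. By the Vapnik–Chervonenkis theorem, with probability $1-o(1)$ no $\beta$ has $\rho n$ residuals in $[-\ell,\ell]$.

Running the supposed algorithm and counting its small residuals thus decides satisfiability. The total time is $2^{O(d^{1/c})}=2^{o(m)}$, contrary to the hypothesis. □

### 6.2 Dispensing with the witness

In the *noisy parity problem*, the points $x_i$ are uniform on $\{0,1\}^d$. One has to distinguish independent fair signs $r_i$ from signs $(-1)^{a\cdot x_i}$ that are flipped independently with probability $1/4$, where $a\in\{0,1\}^d$ is unknown. The best known running time is $2^{O(d/\log d)}$ [5]. The connection with halfspaces is due to Kalai, Klivans, Mansour and Servedio [15].

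**Theorem 6.2** *Let $c>1$, $n=2^{\lceil d^{1/c}\rceil}$ and $\gamma=1/(10\sqrt d)$. With probability $1-o(1)$, a $\gamma$-black box accepts fair signs and does not accept a noisy parity. In particular, a polynomial-time $\gamma$-black box that ignores its witness solves the noisy parity problem in time $2^{O(d^{1/c})}$.*

**Proof.** For fair signs, $M(r)\le n^{3/4}$ with probability $1-o(1)$, by Hoeffding's inequality and a union bound over the $2^{O(d^2\log d)}$ halfspaces.

For a noisy parity, let $a$ have $k$ ones. The layer $\{x:a\cdot x=\lfloor k/2\rfloor\}$ has probability at least $1/(2\sqrt d)$, and the parity is constant on it. The sum of the signs over this layer has expectation at least $n/(4\sqrt d)$ in absolute value, and variance at most $n$. With probability $1-o(1)$, its absolute value exceeds $n/(5\sqrt d)$. The layer is a difference of two nested halfspaces, so $M(r)>\gamma n$. □

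For $1<c<2$, Theorem 5.1 provides a black box with these parameters. Unless noisy parities are far easier than is known, the witness cannot be dropped there.

For $c>2$, even a black box with witnesses would give nondeterministic refutations of noisy parities of size $2^{d^{1/2-\Omega(1)}}$. We know of no such refutations.
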